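# Two-Timescale Linear Stochastic Approximation: A Short Proof for Constant Stepsizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Kwon, Dotson, Chen and Xie showed that linear two-timescale stochastic approximation, with Markovian noise and constant stepsizes $\alpha<\beta$, converges geometrically in Wasserstein distance to a unique stationary distribution. The stationary bias is linear in $(\alpha,\beta)$ up to $O(\beta^2)$, and the slower and faster iterates have variances $O(\alpha)$ and $O(\beta)$. We give a short, self-contained proof of this theorem. It keeps their convergence rate and their range of stepsizes, has dimension-free constants, and does not assume $\beta^2\le\alpha$. All parts of the theorem follow from one mean-square estimate on products of the random update matrices. The proof needs only second moments of the initial point, and it also answers a question of theirs on tail-averaging.

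## 1 Introduction

Stochastic approximation (SA) solves an equation by repeatedly stepping along noisy evaluations of it. Two-timescale SA (TTSA) does this for a coupled pair of equations $F(x,y)=0$, $G(x,y)=0$, and gives each unknown its own stepsize:

$$
\begin{aligned}
x_{t+1}&=x_t-\alpha\big(F(x_t,y_t)+w^x(x_t,y_t;\xi_t)\big),\\
y_{t+1}&=y_t-\beta\big(G(x_t,y_t)+w^y(x_t,y_t;\xi_t)\big).
\end{aligned}\tag{1}
$$

We take $F,G,w^x,w^y$ to be affine in the iterates and $(\xi_t)$ to be a Markov chain, as in gradient temporal-difference learning.

With constant stepsizes the iterates keep fluctuating, so the natural object of study is their limiting distribution. The main theorem of Kwon, Dotson, Chen and Xie [14, Theorem 3.3] establishes this limit and describes its bias and variance. Their proof begins with a mean-squared error (MSE) bound. That bound combines three drift inequalities, one for each iterate and one for their cross-correlation in Schatten 1-norm. A fourth-moment bound and a Cauchy-sequence argument then give the limit. The bias and variance come from coupled equations for conditional means and covariances under the time-reversed chain.

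**Our Contributions.** We reach the same conclusions by asking only how a perturbation of the iterates propagates.

- We show that a perturbation of the size of one update moves the slower iterate, $t$ steps later, by $O(\alpha e^{-c\alpha t})$ in $L^2$. It moves the faster iterate by $O(\alpha e^{-c\alpha t}+\beta e^{-c\beta t})$. The proof uses one drift computation, for the recursion without additive noise.
- We deduce the full theorem of [14]. Summing the two bounds constructs the stationary distribution, and summing their squares gives the variances. One identity gives the bias. No MSE theorem, cross-correlation estimate, fourth moment, time reversal or covariance equation is needed.
- The same sums show that tail-averaging reduces the variance of both iterates at rate $O(1/t)$. This removes a factor $1+\sqrt{\beta^2/\alpha}$ whose necessity was left open in [14].

### 1.1 Related Work

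Our tools are classical, and we indicate their sources here.

**Constant-Stepsize SA.** Wasserstein convergence and bias expansions for a single timescale were developed in [5, 9]. Stability of Markovian matrix products is the basis of the analysis in [6]. Correcting a Lyapunov function by a solution of the Poisson equation is a standard device [2, 13], and the Poisson equation is used to identify the bias in [1, 16]. The series that we use for the stationary solution is the usual one for random affine recursions [3]. Bounding martingale increments by a coupling is the method of [4, 18].

**Analyses of TTSA.** Decoupled rates under diminishing stepsizes are proved in [8, 10, 12]. For constant stepsizes, Gupta, Srikant and Ying [7] use a quadratic Lyapunov function from singular perturbation theory. Ours comes from the same theory [11], but it corrects the slower variable and weights each block by its inverse stepsize. Lamouri, Baudry and Gast [15] bound the MSE and bias of nonlinear TTSA with bounded iterates.

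The closest later work is that of Madhusudanarao and Singh [17], on nonlinear TTSA with finite-state noise. Assuming a stationary law with suitable moments, they use the Poisson equation to expand its bias and covariance up to $O(\beta^{3/2})$. They also prove two-rate block bounds for the deterministic mean dynamics. Under further contraction conditions they obtain moment bounds by starting in the remote past, coupling the noise and summing squared martingale increments. Our proof shares that outline. What allows us to follow it under the hypotheses of [14], where individual updates may expand, is the block bound for *random* products in Lemma B.2.

## 2 Problem Setup

The model and Assumptions 1–3 are those of [14]. For $x\in\mathbb R^{d_x}$ and $y\in\mathbb R^{d_y}$, let

$$
\begin{aligned}
F(x,y)&=J_{11}x+J_{12}y+b_1, & w^x(x,y;\xi)&=W_{11}(\xi)x+W_{12}(\xi)y+u_1(\xi),\\
G(x,y)&=J_{21}x+J_{22}y+b_2, & w^y(x,y;\xi)&=W_{21}(\xi)x+W_{22}(\xi)y+u_2(\xi).
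\end{aligned}
$$

We write $\|\cdot\|$ for the Euclidean and operator norms, and put $J_{\max}:=\max_{i,j}\|J_{ij}\|$.

**Assumption 1.** Every eigenvalue of $J_{22}$ and of $\Delta:=J_{11}-J_{12}J_{22}^{-1}J_{21}$ has positive real part.

The system $F=G=0$ then has a unique solution $(x^*,y^*)$. For fixed $x$, the equation $G(x,y)=0$ is solved by $y^*(x):=-J_{22}^{-1}(J_{21}x+b_2)$.

**Assumption 2.** The sequence $(\xi_t)$ is a Markov chain on a countable set $\Xi$, with kernel $\mathcal P$ and stationary law $\pi$, and its transitions do not depend on the iterates. There are $c_\rho>0$ and $\rho\in[0,1)$ such that $\|\mathcal P^n(\xi,\cdot)-\pi\|_{\rm TV}\le c_\rho\rho^n$ for all $\xi$ and all $n\ge1$.

**Assumption 3.** The functions $W_{ij}$ and $u_i$ are bounded and have mean zero under $\pi$. Moreover, $\|W_{ij}(\xi)\|\le J_{\max}$ for all $\xi$.

Let $\tau$ be the least integer $n\ge1$ with $c_\rho\rho^n\le1/4$. The noise at the solution is

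$$
w^*(\xi)=\big(w_1^*(\xi),w_2^*(\xi)\big):=\big(w^x(x^*,y^*;\xi),\,w^y(x^*,y^*;\xi)\big),
\qquad \sigma:=\sup_\xi\|w^*(\xi)\|.
$$

**Definition 1.** For laws $\mu,\nu$ of a triple $(x,y,\xi)$, set

$$
\bar{\mathcal W}_2^2(\mu,\nu):=\inf\ \mathbb E\big[\mathbf 1\{\xi\ne\xi'\}+\|x-x'\|^2+\|y-y'\|^2\big],
$$

where the infimum is over couplings of $(x,y,\xi)\sim\mu$ and $(x',y',\xi')\sim\nu$.

By Assumption 1 and Lyapunov's theorem, there are unique $Q_x,Q_y\succ0$ with

$$
Q_x\Delta+\Delta^\top Q_x=I,\qquad Q_yJ_{22}+J_{22}^\top Q_y=I.
$$

Put $\mu_x:=\|Q_x\|^{-1}$, $\mu_y:=\|Q_y\|^{-1}$, $\kappa_y:=J_{\max}/\mu_y$ and $\kappa_x:=\kappa_yJ_{\max}/\mu_x$.

**Notation.** We write $\|v\|_Q^2=v^\top Qv$ and $\|v\|_{L^2}^2=\mathbb E\|v\|^2$, and $\mathbb V$ denotes a covariance matrix. For a matrix-valued function $H$ on $\Xi$, $\pi(H)$ is its mean and $\|H\|_\infty=\sup_\xi\|H(\xi)\|$. The history up to time $t$ is $\mathcal F_t$, so that $(x_{t+1},y_{t+1})$ is $\mathcal F_t$-measurable. The symbols $O_{\mathtt P}$ and $\lesssim$ hide fixed polynomials in $J_{\max},\mu_x^{-1},\mu_y^{-1},\sigma,\tau$. They hide no dependence on the stepsizes, the dimensions, time or the initial distribution.

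## 3 Main Results

We impose one condition on the stepsizes.

**Assumption 4.** The stepsizes $\alpha,\beta>0$ satisfy

$$
\max\Big\{\beta\tau J_{\max},\ \frac\alpha\beta\Big\}\le\frac{10^{-6}}{\kappa_x\kappa_y^2}.
$$

**Remark 1.** This covers the stepsizes of [14], which are required to satisfy

$$
\beta\tau_\alpha J_{\max}\le \frac{c_1}{\kappa_x^2\kappa_y^2},\qquad
\frac\alpha\beta\le\frac{c_2}{\kappa_x\kappa_y^3},\qquad
\tau_\alpha=\frac{\log(\alpha\mu_x/c_\rho)}{\log\rho},
$$

for sufficiently small absolute constants $c_1,c_2$. The mixing time $\tau_\alpha$ must be read as at least $1$, since otherwise a tiny $\rho$ would permit stepsizes for which even the noiseless recursion diverges.

To see the inclusion, take $c_1,c_2\le10^{-8}$. Lemma A.1 gives $\kappa_x\ge1/8$ and $\kappa_y\ge1/2$, so $\alpha\mu_x\le c_1c_2(\kappa_x\kappa_y)^{-4}\le1/4$. Hence $\tau\le\lceil\tau_\alpha\rceil\le2\tau_\alpha$, and Assumption 4 follows. The bound on $\tau$ also shows that our $O_{\mathtt P}$ hides no more than that of [14], which absorbs powers of $\tau_\alpha$.

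### 3.1 Convergence to a Limit Distribution

Let $\mu_t$ be the law of $(x_t,y_t,\xi_t)$, and let $R_0^2:=\mathbb E[\|x_0-x^*\|^2+\|y_0-y^*\|^2]$.

**Theorem 3.1.** *Under Assumptions 1–4, the chain $(x_t,y_t,\xi_t)$ has exactly one stationary distribution $\mu$. For every initial distribution with $R_0<\infty$ and every $t\ge0$,*

$$
\bar{\mathcal W}_2^2(\mu_t,\mu)\le O_{\mathtt P}(1)\,(1+R_0^2)\exp(-\alpha\mu_xt/8).\tag{2}
$$

*If $(x_\infty,y_\infty,\xi_\infty)\sim\mu$, then*

$$
\begin{aligned}
\mathbb E[x_\infty-x^*]&=\alpha\bar b_1^x+\beta\bar b_2^x+O_{\mathtt P}(\beta^2),\\
\mathbb E[y_\infty-y^*(x_\infty)]&=\alpha\bar b_1^y+\beta\bar b_2^y+O_{\mathtt P}(\beta^2),
\end{aligned}\tag{3}
$$

$$
\operatorname{Tr}\mathbb V(x_\infty)=O_{\mathtt P}(\alpha),\qquad
\operatorname{Tr}\mathbb V(y_\infty)=O_{\mathtt P}(\beta).\tag{4}
$$

*The vectors $\bar b_i^x,\bar b_i^y$ have norm $O_{\mathtt P}(1)$ and do not depend on the stepsizes. With $v_{ji}:=\sum_{k\ge1}\mathbb E_{\xi_0\sim\pi}[W_{ji}(\xi_k)w_i^*(\xi_0)]$, they are*

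$$
\bar b_i^x=\Delta^{-1}\big(v_{1i}-J_{12}J_{22}^{-1}v_{2i}\big),\qquad \bar b_i^y=J_{22}^{-1}v_{2i}.
$$

This is [14, Theorem 3.3], with the fourth-moment hypothesis relaxed to a second moment and the dependence on the initial distribution made explicit.

### 3.2 Tail-Averaging and Extrapolation

For $t>t_0\ge0$, let $\tilde z_t^{\alpha,\beta}:=(t-t_0)^{-1}\sum_{s=t_0+1}^t(x_s,y_s)$.

**Corollary 3.2.** *Under Assumptions 1–4,*

$$
\mathbb E\big\|\tilde z_t^{\alpha,\beta}-(x^*,y^*)\big\|^2\lesssim\beta^2+\frac1{t-t_0}+(1+R_0^2)e^{-\alpha\mu_xt_0/8}.
$$

*If $(2\alpha,2\beta)$ also satisfies Assumption 4, then $2\tilde z_t^{\alpha,\beta}-\tilde z_t^{2\alpha,2\beta}$ obeys the same bound with $\beta^4$ in place of $\beta^2$.*

For the faster iterate, the middle term in [14, Theorem 3.5] carries a factor $1+\sqrt{\beta^2/\alpha}$. The corollary shows that this factor can be dropped.

## 4 Analysis

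This section explains the argument. Complete proofs are in the appendices.

### 4.1 Proof Outline of Theorem 3.1

Translate the coordinates so that $(x^*,y^*)=0$. With $z_t=(x_t,y_t)$ and block matrices $J=(J_{ij})$ and $W=(W_{ij})$, recursion (1) becomes

$$
z_{t+1}=z_t-D\big(A(\xi_t)z_t+w^*(\xi_t)\big),\qquad A:=J+W,\quad D:=\operatorname{diag}(\alpha I,\beta I).\tag{5}
$$

Perturbations are propagated by the products

$$
\Phi_{s,t}:=(I-DA(\xi_{t-1}))\cdots(I-DA(\xi_s)),\qquad\Phi_{t,t}:=I.
$$

**Stability.** We use a quadratic form comparable to $\|x\|^2/\alpha+\|y\|^2/\beta$. These weights cancel the stepsizes. The mean dynamics decrease the form by order $\|z\|^2$ per step, while the Markovian errors are of order $\beta\tau\|z\|^2$. The errors can therefore be absorbed however small $\alpha$ is. This controls the slow-to-slow block of $\Phi_{s,t}$, and variation of constants gives the other blocks.

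**Bias and Variance.** Changing one noise state alters only about $\tau$ updates, because the two noise paths can then be made to coalesce. The effect on the slower iterate $k$ steps later is of order $\alpha e^{-c\alpha k}$. The variance is a sum of squares of such effects, and $\sum_k\alpha^2e^{-2c\alpha k}=O(\alpha)$. The mean never enters this computation, so no $\beta^2$ term appears. For the bias, the Poisson equation expresses the correlation between noise and iterate through a single update, which gains a factor $\beta$. Applying it a second time bounds the remainder by $O(\beta^2)$.

## Appendix A. Technical Lemmas

We work with (5) and normalize $J_{\max}=1$, by dividing $F,G,w^x,w^y$ by $J_{\max}$ and multiplying both stepsizes by it. This leaves the iterates, $\kappa_x$, $\kappa_y$, $\alpha\mu_x$, $\beta\mu_y$ and Assumption 4 unchanged. Undoing it costs only polynomial factors, since $J_{\max}^{-1}=(\kappa_y\mu_y)^{-1}\le2/\mu_y$ by Lemma A.1. We now have

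$$
\|J\|\le2,\qquad\|W\|_\infty\le2,\qquad\|A\|_\infty\le4,\qquad\|Q_x\|=\kappa_x/\kappa_y,\qquad\|Q_y\|=\kappa_y.
$$

Put $\epsilon:=\alpha/\beta$ and $L:=J_{12}J_{22}^{-1}$. If $(g_1,g_2)=Jz$ with $z=(x,y)$, block elimination gives

$$
g_1-Lg_2=\Delta x,\qquad g_2=J_{22}\big(y-y^*(x)\big).\tag{6}
$$

The following two routine lemmas are proved in Appendix C.

**Lemma A.1.** *We have $Q_y\succeq I/2$ and $Q_x\succeq I/(8\kappa_y)$, so that $\kappa_y\ge1/2$ and $\kappa_x\ge1/8$. Also $\|L\|\le2\kappa_y$, $\|\Delta\|\le4\kappa_y$ and $\|J_{22}^{-1}\|,\|\Delta^{-1}\|,\|J^{-1}\|\lesssim1$. Under Assumption 4, each of*

$$
\beta\tau,\quad\beta\tau\kappa_y,\quad\epsilon,\quad\epsilon\kappa_y,\quad\epsilon\kappa_y^2,\quad\frac{\alpha\mu_x}{\beta\mu_y}
$$

*is at most $10^{-4}$.*

**Lemma A.2.** *(i) Two copies of the noise chain, started at any two states, can be coupled so that they agree from a stopping time $T\in\{\tau,2\tau,\dots\}$ onward, with $\mathbb P(T>k\tau)\le2^{-k}$. Given both histories up to $T$, their common continuation is a $\mathcal P$-chain.*

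*(ii) For bounded $H$, the function $\hat H:=\sum_{k\ge0}(\mathcal P^kH-\pi(H))$ satisfies*

$$
\hat H-\mathcal P\hat H=H-\pi(H),\qquad\|\hat H\|_\infty\le4\tau\|H\|_\infty.
$$

## Appendix B. Proof of the Main Theorem

### B.1 Stability of Matrix Products

The next lemma is the only drift computation in the paper. In it, $(D,J,W)$ denotes either the triple in (5) or its fast block $(\beta I,J_{22},W_{22})$, and $A=J+W$.

**Lemma B.1.** *Let $M\succ0$ and $S:=MDJ+(MDJ)^\top$. Suppose that*

$$
S\succeq500\,\beta\tau\|MD\|\,I\qquad\text{and}\qquad S\succeq\lambda M\quad\text{for some }\lambda>0.
$$

*Then, from any deterministic $(z_0,\xi_0)$, the solution of $z_{t+1}=(I-DA(\xi_t))z_t$ satisfies*

$$
\mathbb E\|z_t\|_M^2\le3e^{-\lambda t/3}\|z_0\|_M^2.
$$

*Proof.* Let $N:=\|MD\|$ and

$$
V(z,\xi):=\|z\|_M^2-2z^\top MD\hat W(\xi)z.
$$

If $v$ is a unit eigenvector of $M$ with eigenvalue $\theta$, then

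$$
500\beta\tau N\le v^\top Sv=2\theta\,v^\top DJv\le4\beta\theta.
$$

Thus $M\succeq125\tau NI$. The second term of $V$ is at most $16\tau N\|z\|^2$ in absolute value, so

$$
\tfrac12\|z\|_M^2\le V(z,\xi)\le\tfrac32\|z\|_M^2.\tag{7}
$$

Write $z=z_t$, $z_+=z_{t+1}$ and $B=MD(\mathcal P\hat W)(\xi_t)$. Since $z_+$ is $\mathcal F_t$-measurable and $\hat W=W+\mathcal P\hat W$,

$$
\begin{aligned}
\mathbb E[V(z_+,\xi_{t+1})\mid\mathcal F_t]&=\|z_+\|_M^2-2z_+^\top Bz_+,\\
V(z,\xi_t)&=\|z\|_M^2-2z^\top MDW(\xi_t)z-2z^\top Bz.
\end{aligned}
$$

Expand $\|z_+\|_M^2$ and subtract. The terms $2z^\top MDW(\xi_t)z$ cancel, leaving

$$
\mathbb E[V(z_+,\xi_{t+1})\mid\mathcal F_t]-V(z,\xi_t)
=-z^\top Sz+\|DA(\xi_t)z\|_M^2+2\big(z^\top Bz-z_+^\top Bz_+\big).
$$

The middle term is at most $16\beta N\|z\|^2$. We have $\|B\|\le8\tau N$ and $\|z_+-z\|\le4\beta\|z\|\le\|z\|$, so the last term is at most $192\beta\tau N\|z\|^2$. Together these two terms are at most $\frac12z^\top Sz$. The drift is therefore at most $-\frac\lambda2\|z\|_M^2\le-\frac\lambda3V(z,\xi_t)$. Iterating and applying (7) proves the lemma. ∎

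To keep track of the two blocks of a random vector $z=(x,y)$, write $[z]:=(\|x\|_{L^2},\|y\|_{L^2})^\top$. Inequalities between such vectors are entrywise. Set

$$
r_x:=\frac{\alpha\mu_x}{16},\qquad r_y:=\frac{\beta\mu_y}6,\qquad
K_t:=e^{-r_xt}\begin{pmatrix}1&\epsilon\\1&\epsilon\end{pmatrix}+e^{-r_yt}\begin{pmatrix}0&0\\0&1\end{pmatrix}.
$$

Lemma A.1 gives $2r_x\le r_y\le\beta$.

**Lemma B.2.** *If $s\le t$ and $v$ is $\mathcal F_s$-measurable, then $[\Phi_{s,t}v]\lesssim K_{t-s}[v]$.*

*Proof.* Let $\Phi^{11}_{s,t}$ be the upper-left block of $\Phi_{s,t}$. Let $\Psi_{s,t}$ be the product defined like $\Phi_{s,t}$ from the matrices $I-\beta A_{22}(\xi)$.

*Step 1: the faster iterate alone.* Apply Lemma B.1 to the fast block with $M=Q_y/\beta$. Here $S=I$ and $\|MD\|=\kappa_y$, so the hypotheses hold with $\lambda=\beta\mu_y$. Conditioning on $\mathcal F_s$ gives, for every $\mathcal F_s$-measurable $u$,

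$$
\|\Psi_{s,t}u\|_{L^2}\lesssim e^{-r_y(t-s)}\|u\|_{L^2}.\tag{8}
$$

*Step 2: the slow-to-slow block.* Let $\eta:=1/(8\kappa_y)\le1/4$, and define $M$ and $q$ by

$$
\|z\|_M^2:=\frac1\alpha\|x-\epsilon Ly\|_{Q_x}^2+\frac{\eta^2}\beta\|y\|_{Q_y}^2,\qquad q(z):=\|x\|^2+\eta^2\|y\|^2.
$$

For every $g=(g_1,g_2)$,

$$
z^\top MDg=(x-\epsilon Ly)^\top Q_x(g_1-Lg_2)+\eta^2y^\top Q_yg_2.
$$

In particular,

$$
\|MD\|\le(1+\epsilon\|L\|)\|Q_x\|(1+\|L\|)+\eta^2\kappa_y\le9\kappa_x.
$$

Taking $g=Jz$, and using (6) and the two Lyapunov equations, we get

$$
z^\top Sz=q(z)-2\epsilon(Ly)^\top Q_x\Delta x+2\eta^2y^\top Q_yJ_{21}x.
$$

The two cross terms have total size at most $(64\epsilon\kappa_x\kappa_y^2+\frac18)\cdot2\eta\|x\|\|y\|\le q(z)/4$. By Assumption 4,

$$
z^\top Sz\ge\tfrac34q(z)\ge\frac3{256\kappa_y^2}\|z\|^2\ge500\beta\tau\cdot9\kappa_x\|z\|^2.
$$

Moreover,

$$
\alpha\mu_x\|z\|_M^2\le2\|x\|^2+\Big(512\epsilon^2\kappa_y^4+\frac{\alpha\mu_x}{\beta\mu_y}\Big)\eta^2\|y\|^2\le2q(z).
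$$

Hence Lemma B.1 applies with $\lambda=3\alpha\mu_x/8=6r_x$.

For a starting point $(u,0)$ we have $\alpha\|(u,0)\|_M^2=\|u\|_{Q_x}^2$. For every $z$, since $\epsilon^2\le\epsilon$,

$$
\|x\|^2\le2\|x-\epsilon Ly\|^2+8\epsilon^2\kappa_y^2\|y\|^2\lesssim\alpha\|z\|_M^2.
$$

It follows that, for every $\mathcal F_s$-measurable $u$,

$$
\|\Phi^{11}_{s,t}u\|_{L^2}\lesssim e^{-r_x(t-s)}\|u\|_{L^2}.\tag{9}
$$

*Step 3: variation of constants.* By conditioning on $\mathcal F_s$, it suffices to bound $(x_t,y_t):=\Phi_{0,t}(x_0,y_0)$ for deterministic $(x_0,y_0,\xi_0)$. The sequence $\check z_t:=(x_t,\,y_t-\Psi_{0,t}y_0)$ starts at $(x_0,0)$ and satisfies

$$
\check z_{t+1}=(I-DA(\xi_t))\check z_t-\big(\alpha A_{12}(\xi_t)\Psi_{0,t}y_0,\ 0\big).
$$

Its initial value and its forcing both lie in the slow block, which gives the first identity below. The second comes from solving the recursion for $y_t$ with $x_t$ as an input:

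$$
\begin{aligned}
x_t&=\Phi_{0,t}^{11}x_0-\alpha\sum_{k=0}^{t-1}\Phi^{11}_{k+1,t}A_{12}(\xi_k)\Psi_{0,k}y_0,\\
y_t&=\Psi_{0,t}y_0-\beta\sum_{k=0}^{t-1}\Psi_{k+1,t}A_{21}(\xi_k)x_k.
\end{aligned}
$$

Since $r_x\le r_y/2$,

$$
\sum_{k=0}^{t-1}e^{-r_x(t-1-k)-r_yk}=\sum_{k=0}^{t-1}e^{-r_y(t-1-k)-r_xk}\lesssim\frac{e^{-r_xt}}\beta.
$$

Apply (8), (9) and the triangle inequality in $L^2$, first to $x_t$ and then to $y_t$:

$$
\begin{aligned}
\|x_t\|_{L^2}&\lesssim e^{-r_xt}\big(\|x_0\|+\epsilon\|y_0\|\big),\\
\|y_t\|_{L^2}&\lesssim e^{-r_xt}\big(\|x_0\|+\epsilon\|y_0\|\big)+e^{-r_yt}\|y_0\|.
\end{aligned}
$$

These are the two rows of the claim. ∎

The effect of a perturbation of the size of one update is thus described by

$$
\gamma_t=\begin{pmatrix}\gamma_t^x\\\gamma_t^y\end{pmatrix}:=K_t\begin{pmatrix}\alpha\\\beta\end{pmatrix}
=\begin{pmatrix}2\alpha e^{-r_xt}\\2\alpha e^{-r_xt}+\beta e^{-r_yt}\end{pmatrix}.
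$$

Summing geometric series gives

$$
\sum_{t\ge0}(\gamma_t^x+\gamma_t^y)\lesssim1,\qquad
\sum_{t\ge0}(\gamma_t^x)^2\lesssim\alpha,\qquad
\sum_{t\ge0}(\gamma_t^y)^2\lesssim\beta.\tag{10}
$$

### B.2 Coupling Two Trajectories

**Lemma B.3.** *Run (5) from deterministic states $(z_0,\xi_0)$ and $(z_0',\xi_0')$, with the noise coupled as in Lemma A.2. With $\ell:=\sigma+\|z_0\|+\|z_0'\|$,*

$$
[z_t-z_t']\lesssim K_t[z_0-z_0']+\ell\gamma_t.
$$

*Proof.* The right side equals $K_tp$, where $p:=[z_0-z_0']+\ell(\alpha,\beta)^\top$.

Along every path, $\|z_{s+1}\|+\sigma\le(1+4\beta)(\|z_s\|+\sigma)$. Hence $\|A(\xi_s)z_s+w^*(\xi_s)\|\le4\ell e^{4\beta s}$, and the same holds for the second copy. Summing the updates block by block gives, for all $n$,

$$
\big(\|x_n-x_n'\|,\ \|y_n-y_n'\|\big)^\top\le(1+8n)e^{4\beta n}p.
$$

Take $n=\min(T,t)$, so that $z_t-z_t'=\Phi_{n,t}(z_n-z_n')$. Condition on both histories up to time $n$ and apply Lemma B.2, which is trivial when $n=t$. Since $K_{t-n}\le e^{\beta n}K_t$ entrywise, the conditional $L^2$ norms of the two blocks of $z_t-z_t'$ are $\lesssim(1+8T)e^{5\beta T}K_tp$. It remains to square and take expectations, using

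$$
\mathbb E\big[(1+8T)^2e^{10\beta T}\big]\le\sum_{k\ge1}2^{1-k}(9k\tau)^2e^{k/1000}=O(\tau^2).\qquad∎
$$

### B.3 Proof of Theorem 3.1

**Existence.** Let $(\xi_t)_{t\in\mathbb Z}$ be a stationary noise chain, let $\mathcal F_t$ be generated by $(\xi_s)_{s\le t}$, and define

$$
Z_t:=-\sum_{s<t}\Phi_{s+1,t}Dw^*(\xi_s).
$$

Lemma B.2 gives $[\Phi_{s+1,t}Dw^*(\xi_s)]\lesssim\sigma\gamma_{t-s-1}$. By (10), the series converges in $L^2$ and $\|Z_t\|_{L^2}\lesssim1$. The process $(Z_t,\xi_t)$ is stationary and satisfies (5), and $Z_t$ is $\mathcal F_{t-1}$-measurable. Its marginal law $\mu$ is therefore a stationary distribution. Write $m:=\mathbb EZ_0$.

**Convergence and Uniqueness.** Draw $(z_0,\xi_0)\sim\mu_0$ and $(z_0',\xi_0')\sim\mu$ independently, and apply Lemma B.3 conditionally on these values. Every entry of $K_t$ and $\gamma_t$ is $O(e^{-r_xt})$, so

$$
\|z_t-z_t'\|_{L^2}\lesssim(1+R_0)e^{-r_xt}.\tag{11}
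$$

Also $\mathbb P(\xi_t\ne\xi_t')\le2^{-\lfloor t/\tau\rfloor}\le2e^{-2r_xt}$, because $2r_x\tau\le\log2$. Since $2r_x=\alpha\mu_x/8$, this proves (2).

In particular, the chain converges weakly to $\mu$ from every deterministic state. If $\nu$ is any stationary distribution and $f$ is bounded and Lipschitz, dominated convergence gives $\nu(f)=\int\mathbb E_{z,\xi}f(z_t,\xi_t)\,d\nu(z,\xi)\to\mu(f)$. Thus $\nu=\mu$.

**Bias.** Let $H$ be a bounded matrix-valued function. Stationarity gives $\mathbb E[\hat H(\xi_0)Z_0]=\mathbb E[\hat H(\xi_1)Z_1]=\mathbb E[(\mathcal P\hat H)(\xi_0)Z_1]$. Lemma A.2(ii) then yields

$$
\begin{aligned}
\mathbb E[H(\xi_0)Z_0]-\pi(H)m&=\mathbb E\big[(\mathcal P\hat H)(\xi_0)(Z_1-Z_0)\big]\\
&=-\mathbb E\big[(\mathcal P\hat H)(\xi_0)\,D\big(A(\xi_0)Z_0+w^*(\xi_0)\big)\big].
\end{aligned}\tag{12}
$$

The right side has norm $\lesssim\beta\|H\|_\infty$.

Taking expectations in (5) gives $Jm=-\mathbb E[W(\xi_0)Z_0]$. Since $\pi(W)=0$, identity (12) shows that $\|m\|\lesssim\beta$. Inserting this back into (12), we obtain

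$$
\|\mathbb E[H(\xi_0)Z_0]\|\lesssim\beta\|H\|_\infty\qquad\text{for every bounded }H.\tag{13}
$$

Now write out (12) for $H=W$:

$$
Jm=\pi\big((\mathcal P\hat W)Dw^*\big)+\mathbb E\big[\big((\mathcal P\hat W)DA\big)(\xi_0)\,Z_0\big].
$$

The last term is $O_{\mathtt P}(\beta^2)$ by (13), because $\|(\mathcal P\hat W)DA\|_\infty\lesssim\beta$. The $j$-th block of the first term is $\alpha v_{j1}+\beta v_{j2}$, where $v_{ji}=\pi((\mathcal P\hat W_{ji})w_i^*)$ has norm at most $4\tau\sigma$. Applying (6) with $z=m$ gives (3), with the stated coefficients.

**Variance.** Let $h_k(z,\xi):=\mathbb E[z_k\mid z_0=z,\ \xi_0=\xi]$. By (11), $\|h_k(z,\xi)-m\|\lesssim(1+\|z\|)e^{-r_xk}$. Hence $\mathbb E[Z_t\mid\mathcal F_{t-k}]=h_k(Z_{t-k},\xi_{t-k})$ tends to $m$ in $L^2$ as $k\to\infty$. This gives the orthogonal decomposition

$$
Z_t-m=\sum_{k\ge0}d_{t,k},\qquad d_{t,k}:=\mathbb E[Z_t\mid\mathcal F_{t-k}]-\mathbb E[Z_t\mid\mathcal F_{t-k-1}].\tag{14}
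$$

Put $s=t-k$. Because $Z_s$ is $\mathcal F_{s-1}$-measurable,

$$
d_{t,k}=\sum_{\xi'\in\Xi}\mathcal P(\xi_{s-1},\xi')\big(h_k(Z_s,\xi_s)-h_k(Z_s,\xi')\big).
$$

Each difference compares two trajectories that start from the same iterate. Lemma B.3 with $z_0=z_0'$ bounds its two blocks by $O_{\mathtt P}(1)(\sigma+2\|Z_s\|)\gamma_k$. Therefore

$$
[d_{t,k}]\lesssim\gamma_k.\tag{15}
$$

By orthogonality in each block and (10),

$$
\operatorname{Tr}\mathbb V(x_\infty)\lesssim\sum_{k\ge0}(\gamma_k^x)^2\lesssim\alpha,\qquad
\operatorname{Tr}\mathbb V(y_\infty)\lesssim\sum_{k\ge0}(\gamma_k^y)^2\lesssim\beta.
$$

This proves (4) and completes the proof of the theorem. ∎

### B.4 Proof of Corollary 3.2

Let $n=t-t_0$. For fixed $k$, the vectors $d_{s,k}$ are martingale differences in $s$. Thus (14), (15) and (10) give

$$
\Big\|\sum_{s=t_0+1}^t(Z_s-m)\Big\|_{L^2}\le\sum_{k\ge0}\Big\|\sum_{s=t_0+1}^td_{s,k}\Big\|_{L^2}
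\lesssim\sqrt n\sum_{k\ge0}(\gamma_k^x+\gamma_k^y)\lesssim\sqrt n.
$$

The coupling in (11) compares an arbitrary trajectory with a stationary one at all times. Hence

$$
\|\tilde z_t^{\alpha,\beta}-m\|_{L^2}\lesssim n^{-1/2}+(1+R_0)e^{-r_xt_0}.
$$

The first claim follows because $\|m\|\lesssim\beta$. For the second, apply this bound to both runs. The expansion of $Jm$ above gives $\|2m^{\alpha,\beta}-m^{2\alpha,2\beta}\|\lesssim\beta^2$, and the triangle inequality finishes the proof. ∎

## Appendix C. Proof of Technical Lemmas

### C.1 Proof of Lemma A.1

Suppose $Q\succ0$ and $QB+B^\top Q=I$. Then $\|v\|^2=2(Qv)^\top Bv\le2\|Qv\|\|Bv\|$ for all $v$, so

$$
\|B^{-1}\|\le2\|Q\|,\qquad\|Q^{-1}\|\le2\|B\|.
$$

Taking $B=J_{22}$ gives $Q_y\succeq I/2$ and $\|L\|\le\|J_{22}^{-1}\|\le2\kappa_y$. Hence $\kappa_y\ge1/2$ and $\|\Delta\|\le1+2\kappa_y\le4\kappa_y$. Taking $B=\Delta$ gives $Q_x\succeq I/(8\kappa_y)$ and $\|\Delta^{-1}\|\le2/\mu_x$. Hence $\kappa_x=\kappa_y\|Q_x\|\ge1/8$. The bound on $\|J^{-1}\|$ follows from (6).

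Finally, $\alpha\mu_x/(\beta\mu_y)=\epsilon\kappa_y^2/\kappa_x$. By Assumption 4 and the lower bounds on $\kappa_x$ and $\kappa_y$, each listed quantity is at most $64\cdot10^{-6}$. ∎

### C.2 Proof of Lemma A.2

(i) Any two rows of $\mathcal P^\tau$ are within $1/2$ in total variation. Construct the two chains in blocks of length $\tau$. In each block, draw the two endpoints from a maximal coupling, so that they agree with probability at least $1/2$. Then fill in each path from its own conditional law given its endpoints. Let $T$ be the end of the first block whose endpoints agree, and use one common $\mathcal P$-chain from then on.

(ii) By (i), $\|\mathcal P^kH(\xi)-\mathcal P^kH(\xi')\|\le2\cdot2^{-\lfloor k/\tau\rfloor}\|H\|_\infty$. Averaging over $\xi'\sim\pi$ and summing over $k$ shows that the series for $\hat H$ converges uniformly, with $\|\hat H\|_\infty\le4\tau\|H\|_\infty$. The identity follows by telescoping. ∎
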